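# Optimal Fixed-Point Methods with Delayed Inexact Oracles for Every Asynchronous Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a root of a weighted sum of $\beta$-co-coercive operators can be approximated when the components are evaluated asynchronously and inexactly. Nguyen-Trung and Tran-Dinh proved that $\mathcal O(\tau R/(\beta\epsilon))$ iterations give a residual $\epsilon$, where $\tau$ is the maximum delay and $R$ is the initial distance to a root. We determine the optimal residual for every pattern of delays. To each schedule $\mathcal S$ of evaluations we attach a number $\omega(\mathcal S)$, the value of an explicit convex program. A single-loop method attains the residual $\mathcal O(\omega(\mathcal S)R/\beta)$, and no deterministic method improves on this by more than an absolute factor on any schedule. For workers with individual delay bounds, the mean of the bounds replaces their maximum, and this is optimal. A restarted variant also has an $o(1/k^2)$ squared residual and convergent outputs, under a weaker summability condition on the errors. For unknown and unbounded delays, a Halpern-type iteration attains the average-delay rate up to one logarithm.

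## 1. Introduction

**(a) Problem statement.** Let $G_1,\dots,G_n:\mathbb R^d\to\mathbb R^d$, and let $p_1,\dots,p_n>0$ sum to one. We consider the equation

$$\text{Find } x^\star\in\mathbb R^d \text{ such that } Gx^\star=0,\qquad G:=\sum_{i=1}^n p_iG_i. \tag{CE}$$

**Assumption 1.** (i) The set $\mathrm{zer}(G)$ of solutions is nonempty. (ii) There is $\beta>0$ such that $\langle G_ix-G_iy,x-y\rangle\ge\beta\|G_ix-G_iy\|^2$ for all $i,x,y$.

The case $n=1$ is a general co-coercive equation, or equivalently a nonexpansive fixed-point problem. The weights absorb unequal constants: a sum of $1/L_i$-co-coercive operators has the above form with $1/\beta=\sum_iL_i$ and $p_i=\beta L_i$.

**(b) Motivation.** Nguyen-Trung and Tran-Dinh [14] developed an accelerated method for (CE) with delayed inexact oracles. For the oracles they treat, their main theorem gives at best

$$\mathbb E\|Gy^k\|^2=\mathcal O\Big(\frac1{k^2}\Big[\frac{\tau^2R^2}{\beta^2}+\frac1\tau\sum_{l\ge0}\delta_l\Big]\Big). \tag{1}$$

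Here $\tau$ bounds every delay, and $\delta_l/(l+\tau)^2$ bounds the part of the squared error at iteration $l$ that is not due to delay.

A factor $\tau$ is to be expected when all answers are equally late [3]. But (1) pays this factor even if only one component is slow, or if one long delay occurs during the run. We ask which feature of the delays determines the attainable residual.

**(c) Our contributions.**

1. We define an index $\omega(\mathcal S)$ and prove that the deterministic minimax residual on every schedule $\mathcal S$ is $\Theta(\omega(\mathcal S)R/\beta)$, with absolute constants (Theorem 1). The delays need not be bounded or stationary. The upper bound allows arbitrary oracle errors.
2. If worker $i$ answers within $\tau_i$ iterations, the mean $\bar\tau=\sum_ip_i\tau_i$ replaces the maximum delay and cannot be improved (Corollary 1). With equal weights, $n-1$ delays equal to one and one equal to $n$, the gain is a factor of order $n$.
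3. Restarting gives $\mathcal O(1/k^2)$ and $o(1/k^2)$ rates, a summability bound, and almost sure convergence to a root (Theorem 2 and Corollary 2). For the oracles of [14], the series $\sum_l\delta_l$ in (1) improves to $\sum_l\delta_l(1+l/\tau)^{-2/3}$.
4. For time-varying delays, $\omega(\mathcal S)$ is controlled by the average delay and by its quantiles. A method with no advance knowledge of the delays attains this bound up to a logarithm (Corollary 3 and Proposition 1).

***Algorithmic and analysis highlights.*** Our method reserves the weight of an evaluation when it is requested, and uses its value when it returns. The Lyapunov function then satisfies an exact identity, so staleness never has to be estimated as an error. For the lower bound, a separation argument produces either a hard affine instance or weights that contradict the definition of $\omega(\mathcal S)$.

***Scope.*** For $n>1$, Assumption 1 is stronger than the averaged co-coercivity used in [14]. Under that weaker condition we treat $G$ as one component. We cover the error condition of [14] in its memoryless case $\kappa=1$, which includes all three of its applications. Our optimal method needs the schedule, or upper bounds on the response times, in advance. Its constants are large, and we have not optimized them.

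**(d) Related work and comparison.**

*(i) Accelerated fixed-point methods.* Without delays, Halpern's iteration [7] has residual $\mathcal O(1/k)$ [10, 16], which is optimal [15]. Our Lyapunov function compares every answer with the final point. This idea comes from the dual Halpern method [20], whose tolerance to noise is studied in [21]. The table of forward steps resembles that of Finito [5], and our restart is the hybrid proximal extragradient step [17]. The finite-sum methods of [2, 22] sample their own indices and receive answers at once, so they do not apply to a prescribed schedule.

*(ii) Methods with delayed updates.* For stochastic minimization, the maximum delay has been replaced by the average delay [4, 8] and by delay quantiles [1]. Optimal time complexities for workers of different speeds appear in [18]. Averages of stale forward steps are used in [11]. These results concern minimization and do not give accelerated residual bounds for (CE).

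*(iii) Lower bounds.* Our schedules are related to the oracle graphs of [19]. The closest result is due to Censor and Shehu [3], who find the minimax rate for monotone Lipschitz variational inequalities with one fixed delay. Their lower bound covers randomized methods, whereas ours covers deterministic methods on arbitrary schedules with several components. We use the resisting oracle of [13]. Deriving a hard instance from the constraints dual to a convergence proof is in the spirit of [6]. The triangular contractions we construct are a finite-dimensional case of interpolation in nest algebras [9]. We know of no earlier characterization of the optimal residual for general schedules.

**(e) Paper outline.** Section 2 defines schedules and their index. Section 3 presents the method and the main results, and Section 4 applies them. The appendix proves three technical lemmas.

## 2. Background and Mathematical Tools

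### 2.1. Basic concepts

Under Assumption 1, the maps $T_i:=\mathbb I-2\beta G_i$ are nonexpansive and $G$ is $\beta$-co-coercive. In particular, $G$ is continuous and $\langle Gx,x-x^\star\rangle\ge0$ for $x^\star\in\mathrm{zer}(G)$. We denote the starting point by $z$ and put $R:=\mathrm{dist}(z,\mathrm{zer}(G))$. In our results, $\mathcal O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants.

### 2.2. Schedules and their index

**(a) Schedules.** A server runs iterations $k=0,\dots,K$, where $K\ge1$. As in the synchronous initialization of [14], it starts with a table $g_i^0=G_iz+e_i^0$, $1\le i\le n$.

A *job* is a triple $j=(i_j,s_j,t_j)$ with $0\le s_j<t_j\le K$. It starts when the server sends out $x^{s_j}$. Its answer

$$g_j=G_{i_j}x^{s_j}+e_j$$

returns in time for the computation of $x^{t_j}$. The errors $e_i^0$ and $e_j$ are arbitrary, and may be random or biased.

A *schedule* $\mathcal S$ is a finite set of jobs. We assume that the jobs of each component can be listed so that their start times and their return times are both nondecreasing. This loses no generality (Remark 1).

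**(b) The index.** A *pacing* of $\mathcal S$ consists of weights $b_j\ge0$ and a clock $0=m(0)\le m(1)\le\dots\le m(K)=1$. The returned and the requested progress of component $i$ are

$$u_i(k):=\frac1{p_i}\sum_{j:\,i_j=i,\ t_j\le k}b_j,\qquad u_i^+(k):=\frac1{p_i}\sum_{j:\,i_j=i,\ s_j\le k}b_j .$$

**Definition 1.** The *cost* of a pacing is

$$\max_{0\le k\le K}\ \sum_{i=1}^np_i\zeta_i(k),\qquad \zeta_i(k):=\big(u_i^+(k)-u_i(k)\big)+\big(u_i(k)-m(k)\big)^2 .$$

The *index* $\omega(\mathcal S)$ is the least cost of a pacing.

Thus unanswered work is charged linearly, and imbalance between the components is charged quadratically. The cost is convex, continuous and coercive in $(b,m)$, so the minimum is attained. Taking $b=0$ shows that $\omega(\mathcal S)\le1$. A zero cost would force both $b=0$ and $u_i(K)=1$, so $\omega(\mathcal S)>0$.

**(c) Changing the weights.** The jobs of component $i$ returned by time $k$ form an initial segment of its list, and so do those started by time $k$. Let $\varphi_i$ be nondecreasing. Give each job the weight $p_i$ times the increment of $\varphi_i$ along the partial sums of $b_j/p_i$. The two progress functions of the new weights are then

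$$\varphi_i(u_i(k))-\varphi_i(0)\quad\text{and}\quad\varphi_i(u_i^+(k))-\varphi_i(0). \tag{2}$$

## 3. An Optimal Fixed-Point Framework for Arbitrary Schedules

### 3.1. The method

The parameters are $\lambda>0$, initial weights $w_i^0>0$, job weights $a_j\ge0$, and margins $\varepsilon_j>0$. Define

$$F_ix:=\frac{T_ix+\lambda z}{1+\lambda},\qquad f_j:=\frac{x^{s_j}-2\beta g_j+\lambda z}{1+\lambda}.$$

The server stores a table $(y_i,w_i)_{i\le n}$, two vectors $x$ and $\pi$, and a scalar $M$. In every state we write

$$H:=\sum_i\frac{p_i^2}{w_i},\qquad Z:=1-M(H-1).$$

**Initialization.** Set $w_i:=w_i^0$, $\ y_i:=z-2\beta g_i^0/(1+\lambda)$, $\ x:=\sum_ip_iy_i$, $\ \pi:=0$, and $M:=0$.

**Main loop.** For $k=0,\dots,K$, perform two steps.

*Returns.* For each job with $t_j=k$ and $a_j>0$, in any order, put $i:=i_j$ and replace the state by the primed quantities

$$\begin{aligned}
w_i'&:=w_i+a_j, & y_i'&:=y_i+\frac{a_j}{w_i'}(f_j-y_i), & h&:=\frac{p_i^2}{w_i}-\frac{p_i^2}{w_i'},\\
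\Delta&:=\frac{p_i(y_i'-y_i)-h\pi}{Z+hM}, & x'&:=x+\Delta, & \pi'&:=\pi+M\Delta .
\end{aligned}\tag{RFP}$$

*Requests.* Set $x^k:=x$. For each job with $s_j=k$, send $x^k$ and add $(1+\varepsilon_j)a_j$ to $M$.

We call this the *reserved-weight fixed-point method*. Each job costs $\mathcal O(d)$ arithmetic operations. Let $M_k$ and $H_k$ be the values at the end of iteration $k$. They do not depend on the answers. We call the weights and margins *admissible* if

$$M_k(H_k-1)<1\quad(0\le k\le K)\qquad\text{and}\qquad H_K=1. \tag{3}$$

### 3.2. Key properties

The following lemmas are proved in the appendix. The first shows that (RFP) computes an approximate resolvent of $G$.

**Lemma 1.** *Suppose that Assumption 1 and (3) hold, and that $\lambda^2\ge4\sum_iw_i^0$. Put $\gamma:=2\beta/\lambda$. Then (RFP) is well defined and*

$$\|\gamma Gx^K+x^K-z\|^2\le\tfrac12\|x^K-z\|^2+\gamma^2\widehat{\mathcal E}, \tag{4}$$

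*where $\widehat{\mathcal E}:=2\sum_iw_i^0\|e_i^0\|^2+\sum_ja_j(1+1/\varepsilon_j)\|e_j\|^2$.*

The second converts a pacing into admissible weights by explicit formulas.

**Lemma 2.** *Given a pacing of cost at most $\omega\in(0,1]$, there are admissible weights and margins with*

$$\sum_iw_i^0\le(2^{27}\omega)^2,\qquad w_i^0\le2^{27}\omega\,p_i,\qquad a_j(1+1/\varepsilon_j)\le2^{13}\omega^{-1/3}b_j .$$

The third provides the data of a hard instance.

**Lemma 3.** *Let $q:=(1-\omega(\mathcal S)/26)^{1/2}$. There are nonnegative vectors $\xi_i=(\xi_{i,0},\dots,\xi_{i,K+1})$, with mean $\bar\xi:=\sum_ip_i\xi_i$, whose tails $\Xi_i(k):=\sum_{l>k}\xi_{i,l}^2$ and $\Xi(k):=\sum_{l>k}\bar\xi_l^2$ satisfy*

$$\Xi_i(0)\le q^2\,\Xi(-1)\ \ \forall i,\qquad \Xi_{i_j}(t_j)\le q^2\,\Xi(s_j)\ \ \forall j\in\mathcal S,\qquad \Xi(K)>\tfrac12\Xi(-1). \tag{5}$$

### 3.3. Convergence and optimality

**(a) Main result 1: The minimax residual.** In the lower bound, a method may know $\mathcal S$, $p$, $\beta$ and $R$. It may choose a separate point for each job $j$, as any function of the initial table and the answers returned by time $s_j$. It outputs a point at time $K$.

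**Theorem 1.** *Let $\mathcal S$ be any schedule.*

**(i) Upper bound.** *Suppose that Assumption 1 holds, and take a pacing of cost at most $\omega\in(0,1]$. Run (RFP) with the weights of Lemma 2 and $\lambda:=2^{28}\omega$. For every realization of the errors,*

$$\|Gx^K\|\le2^{28}\,\frac{\omega R}{\beta}+2^{14}\sqrt{\mathcal E},\qquad \mathcal E:=\omega\sum_ip_i\|e_i^0\|^2+\omega^{-1/3}\sum_jb_j\|e_j\|^2. \tag{6}$$

**(ii) Lower bound.** *Let $\beta,R>0$ and $d\ge|\mathcal S|+K+3$. For every deterministic method with exact answers, there are affine operators satisfying Assumption 1, with $\mathrm{dist}(z,\mathrm{zer}(G))=R$, on which its output $\hat x$ satisfies*

$$\|G\hat x\|\ge\frac{\omega(\mathcal S)R}{150\,\beta}.$$

*Hence the deterministic minimax residual on $\mathcal S$ with exact answers is $\Theta(\omega(\mathcal S)R/\beta)$.*

*Proof.* **(i)** By Lemma 2, Lemma 1 applies with $\widehat{\mathcal E}\le2^{28}\mathcal E$. Expanding (4) gives

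$$\gamma^2\|Gx^K\|^2+2\gamma\langle Gx^K,x^K-z\rangle\le-\tfrac12\|x^K-z\|^2+\gamma^2\widehat{\mathcal E}. \tag{7}$$

For the root $x^\star$ nearest to $z$, we have $\langle Gx^K,z-x^K\rangle\le\langle Gx^K,z-x^\star\rangle\le R\|Gx^K\|$. Thus $\|Gx^K\|^2\le(2R/\gamma)\|Gx^K\|+\widehat{\mathcal E}$, so $\|Gx^K\|\le\lambda R/\beta+\widehat{\mathcal E}^{1/2}$. This proves (6).

**(ii)** Translate so that $z=0$. Take the vectors of Lemma 3, scaled so that $\|\bar\xi\|=R$.

*Step 1. Contractions that respect the schedule.* Fix $i$. For $1\le k\le K+1$ and $0\le l\le K+1$, let $\Gamma_{kl}$ be the length of

$$\big(\Xi_i(k),\,\Xi_i(k-1)\big]\cap\big(q^2\Xi(l),\,q^2\Xi(l-1)\big].$$

The first family of intervals partitions $(0,\Xi_i(0)]$, and the second partitions $(0,q^2\Xi(-1)]$. By (5),

$$\sum_l\Gamma_{kl}=\xi_{i,k}^2,\qquad\sum_k\Gamma_{kl}\le q^2\bar\xi_l^2,$$

and every job $j$ of component $i$ satisfies

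$$\Gamma_{kl}=0\quad\text{whenever } l\le s_j\text{ and }k>t_j. \tag{8}$$

Let $U_i$ be the square matrix, indexed by $0,\dots,K+1$, with entries $\Gamma_{kl}/(\xi_{i,k}\bar\xi_l)$ where $\Gamma_{kl}>0$. All other entries, including row $0$, are zero. Then $(U_i\bar\xi)_k=\xi_{i,k}$ for $k\ge1$. The Cauchy–Schwarz inequality in each row gives

$$\|U_iy\|^2\le\sum_{k,l:\,\Gamma_{kl}>0}\Gamma_{kl}\frac{y_l^2}{\bar\xi_l^2}\le q^2\|y\|^2 .$$

*Step 2. The operators.* For a matrix $V$ with orthonormal columns $\mathbf v_0,\dots,\mathbf v_{K+1}$, set

$$T_ix:=\xi_{i,0}\mathbf v_0+VU_iV^\top x,\qquad G_i:=\frac{\mathbb I-T_i}{2\beta}.$$

Each $T_i$ is a $q$-contraction, so Assumption 1 holds. The unique root is $x^\star=V\bar\xi$, because $T_ix^\star=V\xi_i$.

*Step 3. The resisting oracle.* Choose $\mathbf v_0$ arbitrarily; it determines the initial table. For $1\le k\le K$, just before the returns of time $k$, choose $\mathbf v_k$ orthogonal to the earlier columns and to all points sent so far. Finally, choose $\mathbf v_{K+1}$ orthogonal to all earlier columns, all points sent, and $\hat x$. The dimension is large enough for these choices.

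The point of job $j$ is orthogonal to every $\mathbf v_l$ with $l>s_j$. By (8), its answer depends only on that point and on $\mathbf v_0,\dots,\mathbf v_{t_j}$, which are fixed when the answer is due. The transcript therefore agrees with the final operators.

Since $\hat x\perp\mathbf v_{K+1}$, we have $\|\hat x-x^\star\|\ge\bar\xi_{K+1}\ge R/\sqrt2$. Using $1-q\ge(1-q^2)/2$, we conclude that

$$\|G\hat x\|\ge\frac{1-q}{2\beta}\|\hat x-x^\star\|\ge\frac{\omega(\mathcal S)R}{104\sqrt2\,\beta}\ge\frac{\omega(\mathcal S)R}{150\,\beta}.\qquad\square$$

**Remark 1 (Overtaken jobs).** Suppose that two jobs $(i,s,t)$ and $(i,s',t')$ satisfy $s\le s'$ and $t'\le t$. Condition (5) for the second implies it for the first. Hence the first may be deleted when computing the index, and the lower bound still holds for methods that receive its answer. Repeated deletion reduces any finite set of jobs to a schedule.

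**(b) Main result 2: Summability and convergence.** We now restart the method, beginning with $z^0:=z$. Stage $r\ge1$ obtains a table at $z^{r-1}$ and runs the method of Theorem 1(i) from that point, on any schedule, with cost bound $\omega_r\le1$. Denote its output by $\hat x^r$, its error term in (6) by $\mathcal E_r$, and its parameter by $\gamma_r=2^{-27}\beta/\omega_r$. The stage then evaluates $G\hat x^r$ with an error $\bar e^r$ and sets

$$z^r:=z^{r-1}-\gamma_r(G\hat x^r+\bar e^r).$$

**Theorem 2.** *Under Assumption 1, for every realization of the errors,*

$$\sum_{r\ge1}\frac{\|G\hat x^r\|^2}{\omega_r^2}=\mathcal O\bigg(\frac{R^2}{\beta^2}+\sum_{r\ge1}\frac{\mathcal E_r}{\omega_r^2}+\Big(\sum_{r\ge1}\frac{\|\bar e^r\|}{\omega_r}\Big)^2\bigg). \tag{9}$$

*If the right-hand side is finite, then $\hat x^r$ and $z^r$ converge to the same root of $G$.*

*Proof.* Fix a root $x^\star$. Put $d_r:=\|\hat x^r-z^{r-1}\|$, $A_r:=2^{28}\gamma_r^2\mathcal E_r$, and $B_r:=\gamma_r\|\bar e^r\|$. Monotonicity and (7) give

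$$\|z^r-x^\star\|\le\big(\|z^{r-1}-x^\star\|^2-\tfrac12d_r^2+A_r\big)^{1/2}+B_r. \tag{10}$$

By the triangle inequality in $\mathbb R^2$, the numbers $Y_r:=(\|z^r-x^\star\|^2+\frac12\sum_{l\le r}d_l^2)^{1/2}$ satisfy $Y_r\le(Y_{r-1}^2+A_r)^{1/2}+B_r$. By induction,

$$Y_r\le\Big(\|z-x^\star\|^2+\sum_{l\le r}A_l\Big)^{1/2}+\sum_{l\le r}B_l .$$

Inequality (4) also gives $\gamma_r^2\|G\hat x^r\|^2\le3d_r^2+2A_r$. Summing over $r$, with $x^\star$ nearest to $z$, proves (9).

Now let the right-hand side of (9) be finite. Then $z^r$ is bounded, $d_r\to0$, and $G\hat x^r\to0$. Hence $z^r$ has a cluster point, and this point is a root. By (10), $\|z^r-x^\star\|^2$ increases by at most a summable amount, so it converges for every root $x^\star$. Applying this to the cluster point completes the proof. $\square$

## 4. Applications to Delayed and Asynchronous Computation

### 4.1. Workers with individual delay bounds

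Suppose that worker $i$ evaluates $G_i$ and answers every request within $\tau_i\ge1$ iterations. The server sends it a request every $\tau_i$ iterations and holds early answers until they are due. This realizes the *regular schedule*, with jobs $(i,l\tau_i,(l+1)\tau_i)$ for $(l+1)\tau_i\le K$. Only the bounds $\tau_i$ need to be known. Write

$$\bar\tau:=\sum_ip_i\tau_i,\qquad\tau_{\max}:=\max_i\tau_i,\qquad\theta_i:=\min\{\tau_i/K,1\}.$$

**Corollary 1.** *The regular schedule has index at most $2\sum_ip_i\theta_i$. Every schedule with $t_j-s_j\ge\tau_{i_j}$ for all $j$ has index at least $\frac16\sum_ip_i\theta_i$. In particular, with exact answers, $\mathcal O(1+\bar\tau R/(\beta\epsilon))$ iterations after initialization give a residual $\epsilon$. For $K\ge\tau_{\max}$, the minimax residual is $\Theta(\bar\tau R/(\beta K))$.*

*Proof.* Take $b_j=p_{i_j}\tau_{i_j}/K$ and $m(k)=k/K$. Then $\zeta_i\le\theta_i+\theta_i^2\le2\theta_i$.

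Conversely, consider a pacing of cost $\omega$. Since $\sum_{k<K}(u_i^+(k)-u_i(k))\ge\tau_iu_i(K)$, we have $\sum_ip_i\theta_iu_i(K)\le\omega$. Also $\sum_ip_i(1-u_i(K))^2\le\omega$. For $u\ge0$ and $\theta\in[0,1]$, the inequality $\theta\le2\theta u+4(1-u)^2$ holds. Hence $\sum_ip_i\theta_i\le6\omega$. The remaining claims follow from Theorem 1. $\square$

For a guarantee without a fixed horizon, use Theorem 2 with $K_r:=2^r\tau_{\max}$ and $\omega_r:=2\bar\tau/K_r$. Stage $r$ consists of three regular schedules of length $K_r$. The first averages each worker's answers at $z^{r-1}$ to form the table. The second runs (RFP). The third averages answers at $\hat x^r$ to estimate $G\hat x^r$.

For $k\ge6\tau_{\max}$, let $y^k$ be the output of the last stage completed by the global iteration $k$. Let $k_j$ be the global iteration at which request $j$ is made, and put

$$S:=\sum_{\text{all requests }j}\frac{p_{i_j}\tau_{i_j}}{\bar\tau}\Big(\frac{k_j+\tau_{\max}}{\bar\tau}\Big)^{4/3}\|e_j\|^2 .$$

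**Corollary 2.** *Suppose that Assumption 1 holds and $\mathbb E[S]<\infty$.*

**(i) Convergence in expectation.** *We have*

$$\sup_kk^2\,\mathbb E\|Gy^k\|^2+\sum_kk\,\mathbb E\|Gy^k\|^2=\mathcal O\Big(\bar\tau^2\Big[\frac{R^2}{\beta^2}+\mathbb E[S]\Big]\Big),\qquad k^2\,\mathbb E\|Gy^k\|^2\to0 .$$

**(ii) Almost sure convergence.** *Almost surely, $\sum_kk\|Gy^k\|^2<\infty$, $\ k^2\|Gy^k\|^2\to0$, and $y^k$ converges to a root.*

*Proof.* Let $S_r$ be the contribution of stage $r$ to $S$. This stage begins at iteration $3K_r-6\tau_{\max}$, so its requests satisfy $k_j+\tau_{\max}\ge K_r/2$. Therefore

$$\sum_{j\text{ in stage }r}\frac{p_{i_j}\tau_{i_j}}{K_r}\|e_j\|^2\le\tfrac12\omega_r^{7/3}S_r .$$

Each average for worker $i$ contains at least $K_r/(2\tau_i)$ answers. By Jensen's inequality, both $\sum_ip_i\|e_i^0\|^2$ and $\|\bar e^r\|^2$ are at most $\omega_r^{7/3}S_r$. Thus $\mathcal E_r\le2\omega_r^2S_r$, and

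$$\sum_r\|\bar e^r\|/\omega_r\le\sum_r\omega_r^{1/6}S_r^{1/2}=\mathcal O(S^{1/2}).$$

Theorem 2 now gives, pathwise,

$$\sum_rK_r^2\|G\hat x^r\|^2=\mathcal O\big(\bar\tau^2[R^2/\beta^2+S]\big).$$

We have $y^k=\hat x^r$ for $6K_r$ values of $k$, all less than $12K_r$. The bounds follow from this series and its expectation, and the limits hold because the terms of a convergent series tend to zero. Convergence of $y^k$ follows from Theorem 2. $\square$

**Remark 2 (Comparison with [14]).** The three oracles of [14] satisfy its Definition 1 with $\kappa=1$ along any sequence of queries. That condition bounds the mean squared error at iteration $k$ by $\delta_k/(k+\tau)^2$ plus terms that vanish when the last $\tau+1$ queries coincide.

Regard $G$ as one component. Serve a request made at iteration $k_0$ by holding its point for $2\tau$ iterations and averaging the last $\tau$ answers. This gives $\tau_1=2\tau$ and a mean squared error of at most $\tau^{-1}(k_0+2\tau)^{-2}\sum_l\delta_l$, summed over those answers. For $k\ge12\tau$, Corollary 2 yields

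$$\mathbb E\|Gy^k\|^2=\mathcal O\Big(\frac1{k^2}\Big[\frac{\tau^2R^2}{\beta^2}+\frac1\tau\sum_{l\ge0}\frac{\delta_l}{(1+l/\tau)^{2/3}}\Big]\Big).$$

This implies a bound of the form (1) and needs only the co-coercivity of $G$. It does not involve the constants $\Theta$ and $\hat\Theta$ of [14]. The $o(1/k^2)$ rates and almost sure convergence hold, for example, when $\delta_l=(l+1)^{-1/2}$, which is not summable.

### 4.2. Unbounded and time-varying delays

Let $\ell_i(k)$ be the latest start time among the jobs of component $i$ returned by time $k$, with $\ell_i(k):=-1$ if there is none. Define the mean age of the table and its best quantile ratio by

$$A(k):=\sum_ip_i\big(k-\ell_i(k)\big),\qquad\eta_K:=\min_{\theta>0}\frac{\theta}{\#\{0\le k\le K:A(k)\le\theta\}} .$$

Let $\bar A$ be the average of $A(0),\dots,A(K)$. Taking $\theta=2\bar A$ gives $\eta_K\le4\bar A/(K+1)$. The next lemma is a form of the one-sided maximal inequality.

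**Lemma 4.** *Let $\Phi$ be nondecreasing on $\{-1,\dots,K\}$ with $\Phi(-1)=0$. If $\Phi(k)-\sum_ip_i\Phi(\ell_i(k))\ge c>0$ for $0\le k\le K$, then $c\le\eta_K\Phi(K)$.*

*Proof.* Let $E:=\{k:A(k)\le\theta\}$. By averaging, each $k\in E$ has an index $i$ with $\Phi(k)-\Phi(\ell_i(k))\ge(c/\theta)(k-\ell_i(k))$. Select such an interval $(\ell_i(k),k]$ for the largest $k\in E$, and repeat with the largest element not yet covered. The selected intervals are disjoint and cover $E$. Hence $\Phi(K)\ge c|E|/\theta$. $\square$

**Corollary 3.** *Define $D(-1):=0$ and $D(k):=1+\sum_ip_iD(\ell_i(k))$. Every schedule satisfies*

$$\omega(\mathcal S)\le\frac2{D(K)}\le2\eta_K\le\frac{8\bar A}{K+1}.$$

*Proof.* By induction, $D$ is nondecreasing. Choose the weights so that, within each component, the partial sum of $b_j/p_i$ up to job $j$ is $D(s_j)/D(K)$. Put $m(k):=D(k)/D(K)$ for $k\ge1$. For these $k$,

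$$u_i(k)=D(\ell_i(k))/D(K)\le u_i^+(k)\le m(k)\le1 .$$

Thus $\zeta_i(k)\le2(m(k)-u_i(k))$, whose weighted mean is $2/D(K)$. Also $\zeta_i(0)\le1/D(K)$. This proves the first inequality, and Lemma 4 gives the second. $\square$

The last two bounds can nearly be attained without knowing the schedule. Set $x^{-1}:=z$ and $\Phi(-1):=0$. For $k\ge0$, compute from the time stamps

$$\Psi(k):=\sum_ip_i\Phi(\ell_i(k)),\qquad\lambda_k:=\tfrac12e^{-\Psi(k)/2},\qquad\Phi(k):=\Psi(k)+\lambda_k,$$

and update

$$x^k:=\lambda_kz+(1-\lambda_k)\bar T^k,\qquad\bar T^k:=\sum_ip_iT_ix^{\ell_i(k)}. \tag{11}$$

**Proposition 1.** *Under Assumption 1 with exact answers, (11) satisfies $\|Gx^K\|\le4(R/\beta)\,\eta_K\log(1/\eta_K)$ at every $K$ with $\eta_K\le1/2$.*

*Proof.* We adapt the increment argument of [16]. By induction, $x^k$ and $\bar T^k$ lie within $R$ of the root nearest to $z$. We claim that

$$\|x^k-x^{k-1}\|\le2R\big(\Phi(k)-\Phi(k-1)\big).$$

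This holds for $k=0$, since $\lambda_0=\Phi(0)=1/2$. Suppose that it holds before time $k$. Then $\sigma:=\Psi(k)-\Psi(k-1)\ge0$ and $\|\bar T^k-\bar T^{k-1}\|\le2R\sigma$. Moreover, $\nu:=\lambda_{k-1}-\lambda_k$ lies in $[0,\lambda_{k-1}\sigma/2]$. Therefore

$$\|x^k-x^{k-1}\|=\|\nu(\bar T^k-z)+(1-\lambda_{k-1})(\bar T^k-\bar T^{k-1})\|\le2R(\sigma-\nu),$$

which proves the claim. It follows that

$$2\beta\|Gx^K\|\le\lambda_K\|z-\bar T^K\|+\sum_ip_i\|x^K-x^{\ell_i(K)}\|\le4R\lambda_K .$$

Lemma 4 with $c=\lambda_K$ gives $\lambda_K\le\eta_K\Phi(K)\le2\eta_K\log(1/\lambda_K)$. Considering the cases $\lambda_K\ge\eta_K$ and $\lambda_K<\eta_K$ separately, we obtain $\lambda_K\le2\eta_K\log(1/\eta_K)$. $\square$

**Remark 3 (The index can be much smaller than the age bound).** Let $p_i=1/n$. Start one job per iteration along $N$ consecutive permutations of the components, and let each job last $L$ iterations. The mean age is then of order $n+L$. Take $b_j=1/(nN)$, and let $m(k)$ be the fraction of jobs returned by time $k$. This gives $\omega(\mathcal S)\le L/(nN)+1/N^2$, whereas the average-age bound is of order $1/N$ for $L\le n$. Thus the time spent on a job and the time between jobs affect the optimal residual differently. Analyses that treat a stale point as a perturbation of the current one, as in [12, 14], charge for its full age.

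## Appendix: Proofs of the Technical Lemmas in Section 3

### A.1. The proof of Lemma 1: The Lyapunov identity

A return replaces $H$ by $H'=H-h$ and $Z$ by $Z'=Z+hM\ge Z$. By (3), $Z>0$ before every return, so the method is well defined. It also maintains the relation

$$\sum_ip_iy_i=x+(1-H)\pi. \tag{12}$$

Indeed, (12) holds initially and is unaffected by requests. At a return, its right-hand side changes by $Z'\Delta+h\pi=p_i(y_i'-y_i)$.

Fix $\hat x\in\mathbb R^d$ and define

$$\mathcal L:=\sum_iw_i\|y_i-F_i\hat x\|^2-M\|\hat x-x\|^2-2\langle\pi,\hat x-x\rangle+(1-H)\|\pi\|^2 .$$

The request of job $j$ lowers $\mathcal L$ by $(1+\varepsilon_j)a_j\|\hat x-x^{s_j}\|^2$. At its return, the first term changes by

$$a_j\|f_j-F_i\hat x\|^2-\frac{a_jw_i}{w_i'}\|f_j-y_i\|^2=a_j\|f_j-F_i\hat x\|^2-\frac1h\|Z'\Delta+h\pi\|^2 .$$

The second and third terms together change by $J:=2\langle\pi,\Delta\rangle+M\|\Delta\|^2$. The last term changes by $h\|\pi\|^2+(Z'-1)J$. Adding these changes gives

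$$\mathcal L'-\mathcal L=a_j\|f_j-F_i\hat x\|^2-\frac{ZZ'}h\|\Delta\|^2\le a_j\|f_j-F_i\hat x\|^2 .$$

Since $T_i$ is nonexpansive, $(1+\lambda)\|f_j-F_i\hat x\|\le\|x^{s_j}-\hat x\|+2\beta\|e_j\|$. By Young's inequality, the request and the return of job $j$ together increase $(1+\lambda)^2\mathcal L$ by at most $4\beta^2a_j(1+1/\varepsilon_j)\|e_j\|^2$. Similarly, the initial value of $(1+\lambda)^2\mathcal L$ is at most $\sum_iw_i^0(2\|z-\hat x\|^2+8\beta^2\|e_i^0\|^2)$. In the final state, therefore,

$$(1+\lambda)^2\mathcal L\le\tfrac12\lambda^2\|\hat x-z\|^2+4\beta^2\widehat{\mathcal E}.$$

This holds for every $\hat x$, so we may take $\hat x=x^K$. Since $H_K=1$, (12) gives $x^K=\sum_ip_iy_i$. By the Cauchy–Schwarz inequality,

$$\mathcal L=\sum_iw_i\|y_i-F_ix^K\|^2\ge\Big\|x^K-\sum_ip_iF_ix^K\Big\|^2=\frac{\|2\beta Gx^K+\lambda(x^K-z)\|^2}{(1+\lambda)^2}.$$

Combining the last two displays and dividing by $\lambda^2$ proves (4). $\square$

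### A.2. The proof of Lemma 2: From a pacing to admissible weights

If $\omega>2^{-27}$, take $w_i^0=p_i$, $a_j=0$ and $\varepsilon_j=1$. Otherwise put $\alpha:=(2^{21}\omega)^{1/3}\le1/4$. Definition 1 implies that, at every time,

$$m-u_i\le\sqrt{2\zeta_i},\qquad\min\{1,u_i^+-m\}\le|u_i-m|+(u_i^+-u_i)^{1/2}\le\sqrt{2\zeta_i}. \tag{13}$$

*Step 1. Clipping the progress.* For $r\ge1$, let $k_r$ be the first time with $m>2^{-r}$, and let $k_r'$ be the last time with $1-m>2^{-r}$. Set

$$\sigma_i:=\sum_{r\ge1}2^{-r}\big(\zeta_i(k_r)+\zeta_i(k_r')\big),\qquad\alpha_i:=\min\big\{\tfrac14,(\alpha^3+\sigma_i)^{1/3}\big\}.$$

Then $\alpha_i\ge\alpha$ and $\sum_ip_i\alpha_i^3\le\alpha^3+2\omega$. Let $[\cdot]_i$ denote projection onto $[\alpha_i,1-\alpha_i]$, and put $v_i:=[u_i]_i$ and $v_i^+:=[u_i^+]_i$. We claim that, at every time,

$$v_i\ge m/4,\qquad1-v_i^+\ge(1-m)/4. \tag{14}$$

The first inequality is clear if $u_i(k)\ge m(k)/4$. Otherwise choose $r$ with $2^{-r}<m(k)\le2^{1-r}$. Then $k_r\le k$, so $m(k_r)-u_i(k_r)>2^{-r-1}$. By (13), $\sigma_i\ge2^{-3r-3}$. Hence $v_i(k)\ge\alpha_i\ge2^{-r-1}\ge m(k)/4$.

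The second is clear if $m(k)=1$ or $1-u_i^+(k)\ge(1-m(k))/4$. Otherwise choose $r$ with $2^{-r}<1-m(k)\le2^{1-r}$. Then $k_r'\ge k$, so $u_i^+(k_r')-m(k_r')>2^{-r-1}$. Again $\alpha_i\ge2^{-r-1}$, which proves (14).

Let $\mu$ be the projection of $m$ onto $[\alpha,1-\alpha]$. Since $\alpha_i\ge\alpha$, (14) also holds with $\mu$ in place of $m$.

*Step 2. The weights.* Let $\psi(u):=u^3/(1-u)^3$. On $(0,1)$,

$$\psi(u)\psi(1-u)=1,\qquad\psi'(u)=\frac{3u^2}{(1-u)^4},\qquad0\le\psi''(u)\le\frac{12}{(1-u)^5}.$$

Put $N:=\sum_ip_i\psi(1-v_i(K))$. For each $i$, either $v_i(K)=1-\alpha_i$, or $v_i(K)\ge\max\{u_i(K),1/4\}$. In both cases,

$$\psi(\alpha_i)\le\psi(1-v_i(K))\le\psi(\alpha_i)+64\zeta_i(K).$$

Consequently,

$$\sum_ip_i\psi(\alpha_i)\le N\le\tfrac{64}{27}(\alpha^3+2\omega)+64\omega\le3\alpha^3. \tag{15}$$

Obtain $a_j$ from $b_j$ by the transformation (2) with $\varphi_i(u):=N\psi([u]_i)$, and set

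$$w_i^0:=Np_i\psi(\alpha_i),\qquad\varepsilon_j:=\frac{\alpha^3}{128\,(1-\mu(s_j))^3}\le\frac1{128}.$$

The two bounds on $w_i^0$ follow from (15). By (14) and the mean value theorem, $a_j\le3\cdot4^4Nb_j/(1-\mu(s_j))^4$. Since $1-\mu\ge\alpha=2^7\omega^{1/3}$,

$$a_j(1+1/\varepsilon_j)\le\frac{2a_j}{\varepsilon_j}\le\frac{2^{20}b_j}{1-\mu(s_j)}\le2^{13}\omega^{-1/3}b_j .$$

At the end of iteration $k$, we have $w_i=Np_i\psi(v_i(k))$. Hence $H_k=N^{-1}\sum_ip_i\psi(1-v_i(k))$, and $H_K=1$.

*Step 3. A bound for each component.* Fix $k$ and omit it from the notation. Define the nonnegative numbers

$$\rho:=\frac1{\mu^3(1-\mu)^3},\qquad P_i:=\frac{\psi(v_i^+)-\psi(\alpha_i)}{\psi(\mu)},\qquad Q_i:=\frac{\psi(1-v_i)-\psi(\alpha_i)}{\psi(1-\mu)} .$$

Note that $\alpha^3\rho\le64/27$. We show that

$$P_i+Q_i\le2+2^{15}\rho\,\zeta_i-\alpha^3\rho/32. \tag{16}$$

If $v_i^+=\alpha_i>\mu$, then $P_i=0$ and $Q_i\le1$. If $v_i=1-\alpha_i<\mu$, then $Q_i=0$ and $P_i\le1$. In both cases (16) holds.

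Exclude these two cases. If $v_i^+>\mu$, then $v_i^+\le u_i^+$ and $\mu\ge m$. If $v_i<\mu$, then $v_i\ge u_i$ and $\mu\le m$. By (13) and $v_i\le v_i^+$, both $v_i$ and $v_i^+$ therefore lie within $\sqrt{2\zeta_i}$ of $\mu$. Taylor's formula and (14) give

$$\frac{\psi(v_i^+)}{\psi(\mu)}\le1+\frac{3(v_i^+-\mu)}{\mu(1-\mu)}+6\cdot4^5\rho\,(v_i^+-\mu)^2,$$

$$\frac{\psi(1-v_i)}{\psi(1-\mu)}\le1-\frac{3(v_i-\mu)}{\mu(1-\mu)}+6\cdot4^5\rho\,(v_i-\mu)^2 .$$

The linear terms sum to at most $\rho\zeta_i$, because $v_i^+-v_i\le\zeta_i$. The quadratic terms sum to at most $24\cdot4^5\rho\zeta_i$. Finally,

$$\psi(\alpha_i)\Big(\frac1{\psi(\mu)}+\frac1{\psi(1-\mu)}\Big)\ge\alpha^3\rho\big(\mu^6+(1-\mu)^6\big)\ge\frac{\alpha^3\rho}{32}.$$

This proves (16).

*Step 4. Admissibility.* Put $\bar\varepsilon:=\alpha^3\rho/128\in(0,1)$, $P:=\sum_ip_iP_i$, and $Q:=\sum_ip_iQ_i$. Averaging (16) and using $2^{15}\omega=\alpha^3/64$ gives $P+Q\le2(1-\bar\varepsilon)$.

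Since $\mu$ is nondecreasing, $\varepsilon_j\le\bar\varepsilon$ whenever $s_j\le k$. By (2) and (15),

$$M_k\le(1+\bar\varepsilon)N\psi(\mu)P,\qquad0\le H_k-1\le N^{-1}\psi(1-\mu)Q .$$

Therefore $M_k(H_k-1)\le(1+\bar\varepsilon)PQ\le(1+\bar\varepsilon)(1-\bar\varepsilon)^2<1$. $\square$

### A.3. The proof of Lemma 3: The separation argument

Put $\eta:=1-q^2=\omega(\mathcal S)/26$. Represent the initial table by extra jobs $(i,-1,0)$. Consider the cone

$$\mathcal K:=\Big\{(Y,X):\ Y_{i,l}\ge0,\ \ 0\le X_l\le\Big(\sum_ip_i\sqrt{Y_{i,l}}\Big)^2,\ \ 0\le l\le K+1\Big\}.$$

It is convex because the power mean of exponent $1/2$ is concave. Define linear forms

$$\Lambda_j:=q^2\sum_{l>s_j}X_l-\sum_{l>t_j}Y_{i_j,l},\qquad\Lambda_\ast:=X_{K+1}-\tfrac12\sum_lX_l ,$$

where $j$ ranges over all jobs, including the extra ones.

Suppose that all these forms are positive at some point of $\mathcal K$. Scale down each column $Y_{\cdot,l}$ until the upper bound on $X_l$ is attained. The forms remain positive, and $\xi_{i,l}:=\sqrt{Y_{i,l}}$ satisfies (5).

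Suppose instead that there is no such point. We derive a contradiction by constructing a pacing of cost less than $\omega(\mathcal S)$. Separating the image of $\mathcal K$ from the open positive orthant gives multipliers $c_j,c_\ast\ge0$, not all zero, such that

$$\sum_jc_j\Lambda_j+c_\ast\Lambda_\ast\le0\quad\text{on }\mathcal K. \tag{17}$$

For $-1\le k\le K$, let $W_i(k)$ and $W_i^+(k)$ be the returned and requested progress of the weights $c_j$, including the extra jobs. Put

$$C(k):=\sum_ip_iW_i^+(k),\qquad B(k):=\min\Big\{\sum_ip_iW_i(k)y_i^2:\ y\ge0,\ \sum_ip_iy_i=1\Big\}.$$

Thus $B(k)$ is the weighted harmonic mean of the $W_i(k)$, and it is zero if one of them is zero. It is nondecreasing, and $B(k)\le C(k)$.

Test (17) on points supported in column $k+1$, with $Y_{i,k+1}=y_i^2$ and $X_{k+1}=1$. This gives

$$q^2C(k)-\tfrac12c_\ast+c_\ast\mathbf 1_{\{k=K\}}\le B(k).$$

At $k=K$ we obtain $c_\ast/2\le\eta C(K)$. Hence $C(K)=\sum_jc_j>0$, and we normalize so that $C(K)=1$. Then $C(k)-B(k)\le2\eta$ for every $k$. By the formula for the harmonic mean, with $0/0:=0$, this reads

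$$\sum_ip_i\Big[W_i^+(k)-W_i(k)+\frac{(W_i(k)-B(k))^2}{W_i(k)}\Big]=C(k)-B(k)\le2\eta. \tag{18}$$

The cases $k=-1$ and $k=K$ show that

$$B(0)\le\sum_ip_iW_i(0)=C(-1)\le2\eta,\qquad1-B(K)\le2\eta .$$

Use (2) to define weights on the jobs of $\mathcal S$ with

$$u_i=\min\{W_i,2\}-\min\{W_i(0),2\},\qquad u_i^+=\min\{W_i^+,2\}-\min\{W_i(0),2\}.$$

Let $m(0):=0$, $m(K):=1$, and $m(k):=B(k)$ for $0<k<K$. This is a pacing, with $|m-B|\le2\eta$ and $u_i^+-u_i\le W_i^+-W_i$.

For $0\le B\le1$, the function $(W-B)^2/W$ increases for $W\ge B$. It follows that $(\min\{W,2\}-B)^2\le2(W-B)^2/W$. Also $\min\{W,2\}^2\le2W$. Therefore

$$(u_i-m)^2\le3\Big[\frac{2(W_i-B)^2}{W_i}+2W_i(0)+4\eta^2\Big].$$

By (18), the cost of this pacing is at most $12\eta+12\eta+12\eta^2<26\eta=\omega(\mathcal S)$. This contradicts Definition 1. $\square$
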